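\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\title{A Rescaling Proof of Global Convergence of the Nonlinear Conjugate Gradient Method for Multiobjective Interval Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the general convergence theorem of Mondal, Ghosh, Liu, and Li for the nonlinear conjugate gradient method with interval-valued objectives. The theorem has an easy part, which assumes sufficient descent, and a harder part, which assumes only descent, a nonnegative parameter, and the strong Wolfe conditions. We show that one argument gives both. Whenever sufficient descent fails, the preceding step supplies it, once its direction is multiplied by the conjugate gradient parameter. This yields a decrease estimate for every pair of consecutive steps, and the theorem follows by summation. We then recover the convergence results for the Fletcher--Reeves, conjugate descent, Dai--Yuan, and modified Dai--Yuan parameters.
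\end{abstract}

\noindent\textbf{Keywords:} Interval optimization, Multiobjective optimization, Conjugate gradient method, Wolfe conditions

\section{Introduction}

A \emph{multiobjective interval optimization problem} (MIOP) asks to minimize several objectives whose values are intervals. Each point $x$ has a steepest descent direction $v(x)$, whose norm measures the failure of Pareto criticality. A conjugate gradient method searches along $d^k=v(x^k)+\beta_kd^{k-1}$. The main convergence result of Mondal, Ghosh, Liu, and Li \cite[Theorem 4.1]{MGLL} says that, under descent and Wolfe hypotheses,
\[
\sum_k\|d^k\|^{-2}=+\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}\|v(x^k)\|=0,
\]
whatever formula produces $\beta_k$. Our purpose is to simplify its proof.

\subsection{Literature Survey}

The analysis of descent methods through the decrease achieved by one line search goes back to Wolfe \cite{Wolfe} and Zoutendijk \cite{Zout}. For one real-valued objective, Dai et al.\ \cite{Dai} proved the above criterion without sufficient descent. Lucambio P\'erez and Prudente \cite{LP18} carried it over to vector optimization. Mondal et al.\ \cite{MGLL} adapted their argument to MIOPs, using the steepest descent direction of Mondal and Ghosh \cite{MG}. These three proofs are the closest earlier work.

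For the scalar Fletcher--Reeves method, Dai and Yuan \cite{DY} observed that at least one of any two consecutive directions gives sufficient descent. The alternative used below is a counterpart of their observation for an arbitrary $\beta_k\ge0$.

More recently, Mondal et al.\ \cite{MGPZ} treated further parameters for MIOPs. For vector problems, Lucambio P\'erez and Prudente \cite{LP26} proved convergence of the unscaled Fletcher--Reeves and Dai--Yuan methods under suitable line searches, without bounded level sets.

\subsection{Motivation and Work Done}

The proofs of the harder part that are known to us follow the pattern of \cite{Dai}. In \cite{MGLL}, one first establishes the Zoutendijk condition and a lower recurrence for $\|d^k\|^2$. One then squares an inequality between slopes and applies a weighted Young inequality, so that $\beta_k^2$ has the same coefficient in both estimates. Adding two consecutive Zoutendijk terms eliminates $\beta_k^2$ but leaves a negative remainder. A further appeal to the Zoutendijk condition absorbs this remainder for large $k$.

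We replace this computation by the fact that a Wolfe step remains a Wolfe step when its direction is rescaled. If $d^k$ is not steep enough at $x^k$, then $p=d^k-v(x^k)=\beta_kd^{k-1}$ points steeply uphill there. The preceding step is a strong Wolfe step along $p$, so $p$ pointed steeply downhill at $x^{k-1}$. The argument for the easy part therefore applies to that step. As a result:
\begin{enumerate}
\item[(i)] Both parts have one proof, with no recurrence for $\|d^k\|$, no Young inequality, and no remainder term. The only auxiliary estimate is the classical bound for one Wolfe step, which we prove.
\item[(ii)] The proof gives an explicit inequality at every iteration, without assuming that $\|v(x^k)\|$ stays away from zero.
\item[(iii)] The four special cases in \cite{MGLL} follow briefly, and none needs a bounded level set.
\end{enumerate}

\subsection{Delineation}

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:method} recalls the method. Section \ref{sec:conv} proves the main theorem and then the special cases. Section \ref{sec:end} concludes.

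\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$.

\subsection{Interval Analysis}

Let $\mathcal I(\mathbb R)$ be the set of compact intervals. For $A=[a_1,a_2]$, $B=[b_1,b_2]$, and $\lambda\in\mathbb R$, put
\[
A\oplus B:=[a_1+b_1,a_2+b_2],\qquad \lambda\odot A:=\{\lambda a:a\in A\}.
\]
We write $A\preceq B$ if $a_1\le b_1$ and $a_2\le b_2$. The $gH$-difference $A\ominus_{gH}B$ is the interval whose endpoints are $a_1-b_1$ and $a_2-b_2$, in either order. Its norm is $\max\{|a_1-b_1|,|a_2-b_2|\}$. Limits and $gH$-Lipschitz continuity refer to this distance. Thus a map whose values are intervals, or vectors of intervals, is $gH$-Lipschitz exactly when all its endpoint functions are Lipschitz.

The $gH$-gradient $\nabla_{gH}\Gamma(x)$ of $\Gamma:\mathbb R^n\to\mathcal I(\mathbb R)$ has the entries
\[
\lim_{\tau\to0}\tfrac1\tau\odot\big(\Gamma(x+\tau e_j)\ominus_{gH}\Gamma(x)\big),\qquad j=1,\dots,n,
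\]
where $e_1,\dots,e_n$ is the standard basis.

\subsection{Multiobjective Interval Optimization Problem}

The problem is to minimize $G=(G_1,\dots,G_m)^\top$ over $\mathbb R^n$, where each $G_i=[\underline G_i,\overline G_i]$ has a $gH$-gradient at every point. Write $[l_{ij}(x),u_{ij}(x)]$ for the $j$-th entry of $\nabla_{gH}G_i(x)$. The \emph{slope} at $x$ along $p\in\mathbb R^n$ is
\begin{equation}\label{eq:h}
h_x(p):=\max_{1\le i\le m}\ \sum_{j=1}^n\max\{l_{ij}(x)p_j,\ u_{ij}(x)p_j\}.
\end{equation}
This is the largest upper endpoint of the intervals $\nabla_{gH}G_i(x)^\top\odot p$, denoted by $\psi\circ\phi_x(p)$ in \cite{MGLL}. As a maximum of linear functions, it satisfies
\begin{equation}\label{eq:sub}
h_x(p+q)\le h_x(p)+h_x(q),\qquad h_x(\lambda p)=\lambda h_x(p)\quad(\lambda\ge0).
\end{equation}
We call $p$ a \emph{descent direction} at $x$ if $h_x(p)<0$.

The vector $v(x)$ is the unique minimizer of the strongly convex function $h_x(\cdot)+\frac12\|\cdot\|^2$. In particular, $\lambda h_x(v(x))+\frac12\lambda^2\|v(x)\|^2$ is minimal over $\lambda>0$ at $\lambda=1$. Differentiating gives the familiar identity
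\begin{equation}\label{eq:v}
h_x(v(x))=-\|v(x)\|^2.
\end{equation}

\section{Nonlinear Conjugate Gradient Method}\label{sec:method}

Fix $0<\rho<\sigma<1$.

\begin{definition}[Standard and strong Wolfe steps]
Let $p$ be a descent direction at $x$, and let $y=x+tp$ with $t>0$. We call $x\to y$ a \emph{standard Wolfe step along $p$} if
\begin{align}
G_i(y)&\preceq G_i(x)\oplus[\rho t\,h_x(p),\ \rho t\,h_x(p)]\quad(i=1,\dots,m),\label{eq:armijo}\\
h_y(p)&\ge\sigma h_x(p).\label{eq:curv}
\end{align}
It is a \emph{strong Wolfe step along $p$} if it satisfies \eqref{eq:armijo} and
\begin{equation}\label{eq:strong}
|h_y(p)|\le\sigma|h_x(p)|.
\end{equation}
\end{definition}

Every strong Wolfe step is a standard one. Both notions are \emph{scale invariant}: a Wolfe step along $p$ is also one along $\lambda p$ for every $\lambda>0$. Indeed, replacing $(t,p)$ by $(t/\lambda,\lambda p)$ leaves $y$ and \eqref{eq:armijo} unchanged, and multiplies \eqref{eq:curv} and \eqref{eq:strong} by $\lambda$.

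\begin{remark}
In \cite[(11)]{MGLL}, inequality \eqref{eq:strong} is printed with ``$\ge$''. This is a misprint: the convergence proofs there use \eqref{eq:strong}, and part (ii) of the theorem is false with the printed sign. To see this, take $m=n=1$, $G_1(x)=[x^2/2,\ x^2/2+1]$, $x^0=1$, $\beta_k=0$, and $t_k=(1-\sigma)2^{-k-1}$ in the algorithm below. Then $d^k=v(x^k)=-x^k$ and $x^{k+1}=(1-t_k)x^k$. Since $t_k\le1-\sigma$, both \eqref{eq:armijo} and the reversed inequality hold. However, $1\ge x^k\ge1-\sum_jt_j=\sigma$ for all $k$.
\end{remark}

\begin{algo}[\cite{MGLL}]\label{alg}
Choose $x^0\in\mathbb R^n$. For $k=0,1,\dots$, do the following.
\begin{description}
\item[Step 1] Compute $v^k:=v(x^k)$, and stop if $v^k=0$.
\item[Step 2] Put $d^k:=v^k$ if $k=0$. Otherwise choose $\beta_k\in\mathbb R$ and put $d^k:=v^k+\beta_kd^{k-1}$.
\item[Step 3] Take a standard or strong Wolfe step $x^k\to x^{k+1}:=x^k+t_kd^k$ along $d^k$.
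\end{description}
\end{algo}

A positive stopping tolerance only truncates this sequence. We abbreviate $h_k:=h_{x^k}$. By \eqref{eq:v}, the \emph{sufficient descent condition} $h_k(d^k)\le c\,h_k(v^k)$ of \cite{MGLL} reads
\begin{equation}\label{eq:sd}
h_k(d^k)\le-c\|v^k\|^2.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

As in \cite{MGLL}, we consider an infinite run of Algorithm \ref{alg}, so that $v^k\ne0$ for all $k$, and we make two assumptions on the level set
\[
L_0:=\{x\in\mathbb R^n:G_i(x)\preceq G_i(x^0),\ i=1,\dots,m\}.
\]

\begin{assumption}\label{A1}
Each $\nabla_{gH}G_i$ is $gH$-Lipschitz on $L_0$.
\end{assumption}

\begin{assumption}\label{A2}
If a sequence in $G(L_0)$ is $\preceq$-nonincreasing in every component, then every component has a $\preceq$-lower bound.
\end{assumption}

Let $K>0$ be a common Lipschitz constant of the $l_{ij}$ and $u_{ij}$ on $L_0$, and put $L:=\sqrt n\,K$. Between points $x,y\in L_0$, the $j$-th summand in \eqref{eq:h} changes by at most $K\|y-x\|\,|p_j|$. Hence
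\begin{equation}\label{eq:lip}
h_y(p)-h_x(p)\le L\|y-x\|\,\|p\|\qquad(x,y\in L_0).
\end{equation}
We measure progress by the single real function $f:=\overline G_1$. By \eqref{eq:armijo} and Assumption \ref{A2}, the iterates stay in $L_0$, and $f_k:=f(x^k)$ decreases to a finite limit $f_*$.

The following bound is the classical one-step estimate \cite{Wolfe,Zout}.

\begin{proposition}\label{prop}
Let Assumption \ref{A1} hold, and put $\kappa:=\rho(1-\sigma)/L$. If $x\in L_0$ and $x\to y$ is a standard Wolfe step along $p$ with $h_x(p)\le-\alpha<0$, then
\[
f(x)-f(y)\ge\kappa\,\alpha^2/\|p\|^2.
\]
\end{proposition}

\begin{proof}
Write $y=x+tp$. By \eqref{eq:armijo}, $y\in L_0$ and $f(x)-f(y)\ge\rho t\alpha$. By \eqref{eq:curv} and \eqref{eq:lip},
$(1-\sigma)\alpha\le h_y(p)-h_x(p)\le Lt\|p\|^2$. Eliminating $t$ gives the claim.
\end{proof}

We now prove \cite[Theorem 4.1]{MGLL}, together with the additional estimate \eqref{eq:main}.

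\begin{theorem}\label{thm}
Consider Algorithm \ref{alg} under Assumptions \ref{A1} and \ref{A2}. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] all steps are standard Wolfe steps, and \eqref{eq:sd} holds for some $c>0$ and all $k$;
\item[(ii)] all steps are strong Wolfe steps, all $d^k$ are descent directions, and all $\beta_k\ge0$.
\end{enumerate}
In case (ii), put $c:=1/2$. Then
\begin{equation}\label{eq:main}
f_{k-1}-f_{k+1}\ \ge\ \kappa c^2\,\frac{\|v^k\|^4}{(\|d^k\|+\|v^k\|)^2}\qquad\text{for all }k\ge1.
\end{equation}
Consequently, if $\sum_{k\ge0}\|d^k\|^{-2}=+\infty$, then $\liminf_{k\to\infty}\|v^k\|=0$.
\end{theorem}

\begin{proof}
Fix $k\ge1$ and put $\alpha:=c\|v^k\|^2>0$. Since $\{f_k\}$ is nonincreasing, it suffices to show that one of the steps $x^{k-1}\to x^k$ and $x^k\to x^{k+1}$ achieves the decrease in \eqref{eq:main}.

If $h_k(d^k)\le-\alpha$, the second step does so, by Proposition \ref{prop} with $p=d^k$.

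Otherwise we are in case (ii). Put $p:=d^k-v^k=\beta_kd^{k-1}$. By \eqref{eq:sub} and \eqref{eq:v},
\[
h_k(p)\ge h_k(d^k)-h_k(v^k)>-\alpha+2\alpha=\alpha.
\]
In particular $p\neq0$, so $\beta_k>0$. By scale invariance, $x^{k-1}\to x^k$ is a strong Wolfe step along $p$, and \eqref{eq:strong} gives $-h_{k-1}(p)\ge h_k(p)>\alpha$. Since $\|p\|\le\|d^k\|+\|v^k\|$, Proposition \ref{prop} shows that this step achieves the decrease. Thus \eqref{eq:main} holds.

Finally, suppose that $\|v^k\|\ge\gamma>0$ for all large $k$. The left side of \eqref{eq:main} is summable, and the right side increases with $\|v^k\|$. Hence $\sum_k(\|d^k\|+\gamma)^{-2}<+\infty$. This forces $\|d^k\|\to\infty$, and so $\sum_k\|d^k\|^{-2}<+\infty$ by limit comparison.
\end{proof}

\begin{remark}
Of the descent hypothesis in (ii), the proof uses only $d^k\ne0$ and $h_k(d^k)\le0$. It therefore also covers descent defined by a strict decrease of every $G_i$ for small steps, as in \cite[Definition 2.15]{MGLL}, which gives the weak inequality in the limit.
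\end{remark}

The proof of the main theorem is complete. Summing \eqref{eq:main} gives, with no condition on the growth of $\|d^k\|$,
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\frac{\|v^k\|^4}{(\|d^k\|+\|v^k\|)^2}\le\frac{2(f_0-f_*)}{\kappa c^2}.
\end{equation}
We next recover the results of \cite{MGLL} for specific parameters, whose formulas we rewrite using \eqref{eq:v}.

\subsection{Fletcher--Reeves}

Here $\beta_k^{FR}:=\|v^k\|^2/\|v^{k-1}\|^2$. In case (ii), the version of the next result in \cite{MGLL} assumes that $L_0$ is bounded. That assumption implies Assumption \ref{A2}, since the objectives there are continuous.

\begin{theorem}\label{thm:FR}
Let Assumptions \ref{A1} and \ref{A2} hold, together with (i) or (ii) of Theorem \ref{thm}. If $|\beta_k|\le\delta\beta_k^{FR}$ for a fixed $\delta\in[0,1)$, then $\liminf_{k\to\infty}\|v^k\|=0$.
\end{theorem}

\begin{proof}
Otherwise $\gamma:=\inf_k\|v^k\|>0$. By the triangle inequality, $r_k:=\|d^k\|/\|v^k\|^2$ satisfies $r_k\le\gamma^{-1}+\delta r_{k-1}$, so it is bounded. The $k$-th term of \eqref{eq:sum} is at least $(r_k+\gamma^{-1})^{-2}$, which contradicts the convergence of that series.
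\end{proof}

\subsection{Conjugate Descent and Dai--Yuan}

Put $a_k:=-h_k(d^k)$ and $s_k:=h_k(d^{k-1})$, and fix $\zeta>1$. The remaining parameters are
\[
\beta_k^{CD}:=\frac{\|v^k\|^2}{a_{k-1}},\qquad
\beta_k^{DY}:=\frac{\|v^k\|^2}{a_{k-1}+s_k},\qquad
\beta_k^{mDY}:=\frac{\|v^k\|^2}{\zeta a_{k-1}+s_k}.
\]

\begin{theorem}
Consider Algorithm \ref{alg} with strong Wolfe steps under Assumptions \ref{A1} and \ref{A2}. Each of the following rules gives descent directions and $\liminf_{k\to\infty}\|v^k\|=0$:
\begin{enumerate}
\item[(a)] $\beta_k=\eta\beta_k^{CD}$ with $0\le\eta<1-\sigma$;
\item[(b)] $\beta_k=\eta\beta_k^{DY}$ with $0\le\eta<\frac{1-\sigma}{1+\sigma}$;
\item[(c)] $\beta_k=\beta_k^{mDY}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c$ be $1-\sigma$, $\frac1{1+\sigma}$, and $\frac{\zeta}{\zeta+\sigma}$ in the three cases. We have $a_0=\|v^0\|^2>0$. If $a_{k-1}>0$, then $|s_k|\le\sigma a_{k-1}$ by \eqref{eq:strong}. In each case, this gives $\beta_k\ge0$ and $\beta_ks_k\le(1-c)\|v^k\|^2$. By \eqref{eq:sub} and \eqref{eq:v},
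\begin{equation}\label{eq:a}
a_k\ge\|v^k\|^2-\beta_ks_k\ge c\|v^k\|^2>0.
\end{equation}
Thus \eqref{eq:sd} holds for all $k$ by induction.

In cases (a) and (b), it follows that $0\le\beta_k\le\delta\beta_k^{FR}$, with $\delta=\frac{\eta}{1-\sigma}<1$ and $\delta=\eta\frac{1+\sigma}{1-\sigma}<1$, respectively. So Theorem \ref{thm:FR} applies.

In case (c), the middle expression in \eqref{eq:a} equals $\zeta\beta_ka_{k-1}$. If $\gamma:=\inf_k\|v^k\|>0$, then
\[
\frac{\|d^k\|}{a_k}\le\frac1{c\gamma}+\frac1\zeta\,\frac{\|d^{k-1}\|}{a_{k-1}},
\]
so $\|d^k\|/a_k$ is bounded. By Proposition \ref{prop} with $\alpha=a_k$, the differences $f_k-f_{k+1}$ then stay away from zero, which contradicts $f_k\to f_*$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:end}

We have derived the general convergence theorem of \cite{MGLL} by applying the one-step Wolfe estimate to one of the two steps adjacent to each iterate, after rescaling its direction if necessary. The slope function enters only through \eqref{eq:sub}, \eqref{eq:v}, and \eqref{eq:lip}. Taking degenerate intervals therefore gives the same proof for real-valued problems with one or several objectives.

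The unscaled choices $\beta_k=\beta_k^{FR}$ and $\beta_k=\beta_k^{DY}$ are not covered by our special cases. It would be interesting to know whether the results of \cite{LP26} for these choices extend to MIOPs.

\end{document}
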